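# A Short Proof of Stable Sparse Recovery by Weighted $\ell_r-\ell_1$ Minimization under the Sharp Coherence Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $y=Ax+z$, where $x\in\mathbb R^N$ is $s$-sparse and $A$ has unit columns and mutual coherence $\mu$. Huang et al. [J. Comput. Math., 43 (2025), 43–62] proved that constrained minimization of $\|\cdot\|_r^r-\alpha\|\cdot\|_1^r$ recovers $x$ stably, under bounded $\ell_2$ noise or Dantzig selector noise, if $s>1$, $\alpha^{1/r}N^{1/2}<1$ and $\mu<\kappa(s;r,\alpha,N)$. We give a short, self-contained proof, with error constants no larger than theirs. The proof covers global minimizers for all $0<r\le1$ and $0\le\alpha\le1$ with $(r,\alpha)\ne(1,1)$, and it replaces their three conditions by

$$\mu<\frac1{2s-1},$$

a threshold that cannot be raised in general. It combines an elementary form of a comparison argument of Tran and Webster with the $\ell_1$ estimates of Cai, Wang and Xu.

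*Mathematics subject classification:* 94A12, 90C26.

*Key words:* Compressed sensing, Non-convex minimization, Mutual coherence, Cone condition.

## 1. Introduction

Compressed sensing seeks to estimate a vector $x\in\mathbb R^N$ with at most $s$ nonzero entries from the data

$$y=Ax+z,\tag{1.1}$$

where $A\in\mathbb R^{m\times N}$ is known and $z$ is noise. We assume throughout that the columns $A_i$ have unit Euclidean norm. The mutual coherence of $A$ is

$$\mu=\max_{i\ne j}|\langle A_i,A_j\rangle|.$$

For $\ell_1$ minimization, Donoho, Elad and Temlyakov [4] proved stable recovery when $\mu<1/(4s-1)$. Cai, Wang and Xu [1] improved this to the sharp condition $\mu<1/(2s-1)$.

A well-known non-convex alternative is $\ell_r$ minimization [3]. Zhou and Yu [11] generalized it by using the penalty

$$f(u)=\|u\|_r^r-\alpha\|u\|_1^r,\qquad 0<r\le1,\quad 0\le\alpha\le1,\quad (r,\alpha)\ne(1,1),\tag{1.2}$$

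where $\|u\|_r^r=\sum_i|u_i|^r$. These parameter ranges are in force throughout. For bounded $\ell_2$ noise and for Dantzig selector noise [2], the respective recovery problems are

$$\min_{u\in\mathbb R^N} f(u)\quad\text{s.t.}\quad\|y-Au\|_2\le\epsilon,\tag{1.3}$$

$$\min_{u\in\mathbb R^N} f(u)\quad\text{s.t.}\quad\|A^\top(y-Au)\|_\infty\le\epsilon.\tag{1.4}$$

The method has been studied through restricted isometry properties [10, 11] and null space properties [7]. Huang, Zhang, Liu, Wang, Jia and Wang [8] gave a coherence-based guarantee, and we know of no other published proof of it. For a minimizer $\hat x$, their argument starts from

$$\|h_{S^c}\|_r^r\le\|h_S\|_r^r+\alpha\|h\|_1^r,\qquad h=\hat x-x,\quad S=\operatorname{supp}x.$$

The last term is carried through all later estimates. It brings in the dimension $N$ and leads to a quadratic inequality in $\|h\|_2$, whose leading coefficient must be analyzed as a quadratic in $\mu$.

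We avoid this term by working with the set $T$ of the $s$ largest entries of $|h|$. On this set the error satisfies the ordinary cone condition $\|h_{T^c}\|_1\le\|h_T\|_1$, in which $r$, $\alpha$ and $N$ do not appear. One coherence inequality, summed in two ways, then gives stable recovery by (1.3) and (1.4) whenever $\mu<1/(2s-1)$.

Both steps have precedents. In a study of noiseless recovery, Tran and Webster [9, Section 3.1] obtained the cone condition for a class of symmetric concave penalties. They truncate, rescale and merge entries along a chain of majorizations. We use the same operations, but need only two auxiliary vectors and no majorization theory. What replaces that theory is the monotonicity of $\tau^r/\tau$, a device familiar from separable penalties [6]. The second step is a streamlined form of the argument in [1]. Our contribution is the short direct proof of the cone condition for (1.2), together with the observation that it yields and sharpens the theorems of [8]. No cited result is used in the proofs.

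Section 2 fixes notation and states three lemmas. Section 3 gives the main results and compares them with earlier work. All proofs are in Section 4, and Section 5 concludes.

## 2. Preliminaries

Let $1\le s\le N$. For $u\in\mathbb R^N$ and an index set $T$, the vector $u_T$ agrees with $u$ on $T$ and vanishes on the complement $T^c$. Absolute values, signs and inequalities of vectors are taken entrywise, with $\operatorname{sign}(0)=1$. Note that $f(u)=f(|u|)$. We write

$$\rho=1-(2s-1)\mu,\qquad q=s+s(s-1)\mu.$$

The first lemma says that $f$ is monotone in spite of its negative term.

**Lemma 2.1.** *If $0\le u\le u'$, then $f(u)\le f(u')$. The inequality is strict if $u\ne u'$ and $u'$ has at least two nonzero entries.*

The second is the cone condition.

**Lemma 2.2.** *Let $x$ be $s$-sparse, let $f(\hat x)\le f(x)$, and put $h=\hat x-x$. If $T$ indexes $s$ largest entries of $|h|$, then*

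$$\|h_{T^c}\|_1\le\|h_T\|_1.\tag{2.1}$$

The third collects the coherence estimates. Inequality (2.3) goes back to [4].

**Lemma 2.3.** *Let $h\in\mathbb R^N$ satisfy (2.1) for a set $T$ of size $s$, and put $\sigma=\operatorname{sign}(h)$. Then*

$$\rho\|h\|_1\le2\langle A\sigma_T,Ah\rangle,\tag{2.2}$$

$$(1+\mu)\|h\|_2^2\le\|Ah\|_2^2+\mu\|h\|_1^2.\tag{2.3}$$

## 3. Main Results

We begin with bounded $\ell_2$ noise.

**Theorem 3.1.** *In (1.1), let $x$ be $s$-sparse, $\mu<1/(2s-1)$ and $\|z\|_2\le\epsilon$. Then every global minimizer $\hat x$ of (1.3) satisfies*

$$\|\hat x-x\|_2\le C_0\epsilon,\qquad C_0=\frac{2}{\sqrt{1+\mu}}\left(1+\frac{4\mu q}{\rho^2}\right)^{1/2}.$$

The same condition suffices for Dantzig selector noise.

**Theorem 3.2.** *In (1.1), let $x$ be $s$-sparse, $\mu<1/(2s-1)$ and $\|A^\top z\|_\infty\le\epsilon$. Then every global minimizer $\hat x$ of (1.4) satisfies*

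$$\|\hat x-x\|_2\le D_0\epsilon,\qquad D_0=\frac{2\sqrt{2s}}{\rho}.$$

These theorems contain those of [8], constants included. The following notation serves only to state the latter. Put

$$L=s+2^{\frac1r-1}s^{\frac1r},\qquad \beta=2^{\frac1r-1}\alpha^{\frac1r}N^{\frac12},\qquad a=L-1+\frac{\beta^2}2,\qquad b=\sqrt{\beta^2L+\frac{\beta^4}4},$$

$$p=1-(L-1)\mu,\qquad G=p^2-\beta^2\mu(1+\mu),\qquad \hat q=(L/s)^2q,$$

$$P=2\beta\mu(1+\mu)\sqrt{\hat q},\qquad Q=\beta(1+\mu)(2\mu+p).$$

The threshold and constants in [8, (3.1), (5.22), (5.28)] are then

$$\kappa(s;r,\alpha,N)=\frac{a-b}{(L-1)^2-\beta^2},$$

$$C=\frac{P+\sqrt{P^2+4(1+\mu)G(p^2+\mu\hat q)}}{(1+\mu)G},\qquad
D=\frac{Q+\sqrt{Q^2+4(1+\mu)GL(1+\mu L)}}{(1+\mu)G}.$$

**Corollary 3.1** ([8, Theorems 3.1 and 3.2]). *Let $s>1$, $\alpha^{1/r}N^{1/2}<1$ and $\mu<\kappa(s;r,\alpha,N)$. Then $\mu<1/(2s-1)$, $C_0\le C$ and $D_0\le D$. Consequently, for $s$-sparse $x$ in (1.1):*

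1. *if $\|z\|_2\le\epsilon$, every global minimizer $\hat x$ of (1.3) satisfies $\|\hat x-x\|_2\le C\epsilon$;*
2. *if $\|A^\top z\|_\infty\le\epsilon$, every global minimizer $\hat x$ of (1.4) satisfies $\|\hat x-x\|_2\le D\epsilon$.*

**Remark 3.1.** The threshold $1/(2s-1)$ is sharp, as is known from [1]. For an example, let $N=2s$ and let the columns of $A$ be the vertices of a regular simplex inscribed in the unit sphere of $\mathbb R^{2s-1}$. They sum to zero, and $\mu=1/(2s-1)$. The distinct $s$-sparse vectors $e_1+\dots+e_s$ and $-(e_{s+1}+\dots+e_{2s})$ have the same image, so no method recovers both, even without noise.

**Remark 3.2.** The proof of Corollary 3.1 shows that $\kappa\le1/(L-1)$, which is of order $s^{-1/r}$ for fixed $r$. For $r=1/2$ and $s=10$, the hypotheses of [8] force $\mu<1/209$, whereas $\mu<1/19$ suffices here.

**Remark 3.3.** Since $2s\mu<1+\mu$, we have

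$$\rho^2+4\mu q=(1+\mu)^2+8s(s-1)\mu^2\le3(1+\mu)^2.$$

Thus $C_0\le2\sqrt{3(1+\mu)}/\rho$, which is the form of the bound for $\ell_1$ minimization in [1].

**Remark 3.4.** Lemma 2.2 can also be extracted from the proof of [9, Theorem 3.1(i)], because $f$ is concave on the nonnegative orthant. Indeed, for $u>0$ the Cauchy–Schwarz inequality gives $(\sum_i\eta_i)^2\le\|u\|_1^{2-r}\sum_i u_i^{r-2}\eta_i^2$, so the Hessian of $f$ is negative semidefinite. That route requires this check, the Schur concavity of symmetric concave functions, and the chain of majorizations in [9]. The proof below uses none of these.

## 4. Proofs

We prove the lemmas first.

**Proof of Lemma 2.1.** Assume $u\ne u'$. Every interior point $\xi$ of the segment from $u$ to $u'$ has the same support as $u'$. The derivative of $f$ along the segment at $\xi$ is

$$r\sum_{i\in\operatorname{supp}u'}(u_i'-u_i)\left[\xi_i^{r-1}-\alpha\|\xi\|_1^{r-1}\right].$$

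Each bracket is nonnegative because $\xi_i\le\|\xi\|_1$. If $u'$ has at least two nonzero entries, then $\xi_i<\|\xi\|_1$, and each bracket is positive because $r<1$ or $\alpha<1$. The mean value theorem gives both claims. □

**Proof of Lemma 2.2.** Suppose that (2.1) fails. Then $t=\min_{i\in T}|h_i|$ is positive. Choose $S\supseteq\operatorname{supp}x$ with $|S|=s$, and define

$$c_i=\min\{|h_i|,t\},\qquad d_i=\max\{|h_i|,t\},\qquad 1\le i\le N.$$

The set $T$ also indexes $s$ largest entries of $c$ and of $d$. Hence

$$t\le\|d_S\|_1\le\|d_T\|_1=\|h_T\|_1<\|h_{T^c}\|_1=\|c_{T^c}\|_1\le\|c_{S^c}\|_1.\tag{4.1}$$

So $\theta=\|d_S\|_1/\|c_{S^c}\|_1$ lies in $(0,1)$. Put

$$v=|\hat x_S|+d_S,\qquad w=|\hat x_S|+\theta c_{S^c}.$$

We show that

$$f(x)\overset{(a)}{\le}f(v)\overset{(b)}{\le}f(w)\overset{(c)}{<}f(\hat x),$$

which contradicts the hypothesis.

(a) We have $|x|\le|\hat x_S|+|h_S|\le v$, so Lemma 2.1 applies.

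(b) The choice of $\theta$ gives $\|v\|_1=\|w\|_1$. Since $\theta c_i\le t\le d_i$ for all $i$,

$$\|d_S\|_r^r\le t^{r-1}\|d_S\|_1=t^{r-1}\|\theta c_{S^c}\|_1\le\|\theta c_{S^c}\|_r^r.$$

By subadditivity of $\tau\mapsto\tau^r$, it follows that $\|v\|_r^r\le\|\hat x_S\|_r^r+\|d_S\|_r^r\le\|w\|_r^r$.

(c) Since $\hat x=h$ on $S^c$, we have $w\le|\hat x|$. By (4.1) and $c_i\le t$, the vector $c_{S^c}$ has at least two nonzero entries. At each of them $w_i<|\hat x_i|$, so the strict form of Lemma 2.1 applies. □

**Proof of Lemma 2.3.** We use the standard row estimate for the Gram matrix (cf. [5]). For every $i$,

$$\sigma_i\langle A_i,Ah\rangle=|h_i|+\sigma_i\sum_{j\ne i}\langle A_i,A_j\rangle h_j\ge(1+\mu)|h_i|-\mu\|h\|_1.\tag{4.2}$$

Summing over $i\in T$ and using $\|h_T\|_1\ge\|h\|_1/2$ gives (2.2). Multiplying (4.2) by $|h_i|$ and summing over all $i$ gives (2.3). □

In both theorems $x$ is feasible, so $f(\hat x)\le f(x)$. By Lemmas 2.2 and 2.3, the error $h=\hat x-x$ satisfies (2.2) and (2.3). The coherence hypothesis says that $\rho>0$.

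**Proof of Theorem 3.1.** Feasibility of $x$ and $\hat x$ gives $\|Ah\|_2\le2\epsilon$. Expanding the square gives $\|A\sigma_T\|_2^2\le s+s(s-1)\mu=q$. By (2.2) and the Cauchy–Schwarz inequality, $\|h\|_1\le4\epsilon\sqrt q/\rho$. Now (2.3) yields

$$(1+\mu)\|h\|_2^2\le4\epsilon^2+\frac{16\mu q\,\epsilon^2}{\rho^2}=(1+\mu)C_0^2\epsilon^2.\qquad\square$$

**Proof of Theorem 3.2.** Feasibility gives $\|A^\top Ah\|_\infty\le2\epsilon$. Hence $\langle A\sigma_T,Ah\rangle\le2s\epsilon$ and $\|Ah\|_2^2\le2\epsilon\|h\|_1$. By (2.2), $\|h\|_1\le4s\epsilon/\rho$. Since $\rho+2s\mu=1+\mu$, inequality (2.3) yields

$$(1+\mu)\|h\|_2^2\le\frac{4s\epsilon}{\rho}\left(2\epsilon+\frac{4s\mu\epsilon}{\rho}\right)=(1+\mu)\frac{8s\,\epsilon^2}{\rho^2}.\qquad\square$$

It remains to compare our formulas with those of [8].

**Proof of Corollary 3.1.** We have $L\ge2s$ and $\beta<2^{1/r-1}\le L-1$. Thus $a^2-b^2=(L-1)^2-\beta^2>0$, and

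$$\mu<\kappa=\frac1{a+b}\le\frac1{L-1}\le\frac1{2s-1}.$$

It follows that $0<p\le\rho$ and $G=[1-(a+b)\mu][1-(a-b)\mu]>0$. Also $G\le p^2$ and $\hat q\ge4q$. Dropping the nonnegative terms $P$ and $Q$, we obtain

$$C^2\ge\frac{4(p^2+\mu\hat q)}{(1+\mu)p^2}\ge C_0^2,\qquad
D^2\ge\frac{4L(1+\mu L)}{(1+\mu)p^2}\ge\frac{8s}{\rho^2}=D_0^2.$$

The two error bounds now follow from Theorems 3.1 and 3.2. □

## 5. Conclusion

For an $s$-sparse signal, the error of weighted $\ell_r-\ell_1$ minimization satisfies the $\ell_1$ cone condition on its $s$ largest entries. This gives a short proof of the recovery theorems of [8] for all parameters in (1.2), under the sharp condition $\mu<1/(2s-1)$ and with constants independent of $r$, $\alpha$ and $N$. It also answers the question of an optimal condition raised in [8], as far as conditions on $\mu$ and $s$ alone are concerned. Approximately sparse signals and local minimizers are not treated here.
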